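# Model Reference Control from Noisy State Data: A Sharp Threshold in the Experiment Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, at the level of exponents, how many experiments are needed to learn a model reference controller when the recorded states contain Gaussian noise of fixed, known variance. The plant is in Brunovsky form with controllability index $\kappa$, and each input drives its own chain. The drifts and gains are unknown entire functions, with gains bounded above and away from zero, from a class that includes squared exponential kernel perturbations of a linear plant. Each experiment starts from a uniformly random state and lasts $T$ steps. The learned controller operates on the exact state and must keep the tracking error below $\epsilon$ at all times. We prove that, as $\epsilon\to0$, the minimax number of experiments is $\epsilon^{-4+o(1)}$ for $T\le\kappa$ and $\epsilon^{-2+o(1)}$ for each fixed $T\ge\kappa+1$. The lower bound covers every identification method and every feedback choice of bounded inputs. The faster rate is attained by linear programming with open-loop inputs. It remains valid for arbitrary bounded initial states, and hence for a single trajectory confined to a bounded set.

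## I. Introduction

Gaussian process regression (GPR) can turn recorded transitions of a plant into a controller by learning the input that leads from one state to the next. Kim, Chang, and Shim [1] combine this inverse model with a contractive reference model and analyze tracking for noise-free data. The recent guarantees of [2] also assume noise-free data. Two further steps are suggested in [1] for use in practice. A long trajectory may be replaced by many short experiments, and noise in the states may be treated as noise in the regression output. Both are tested on a pendulum with one-step experiments, but no error bound is given for noisy data.

With output noise alone, the squared exponential (SE) kernel gives nearly the parametric rate $N^{-1/2}$ for sufficiently smooth functions [3]. Noise in the regressors is harder. An approximate correction for GPR is given in [4]. For finitely smooth functions and Gaussian errors, the optimal rate is logarithmic [5]. The faster rates of [6] depend on the smoothness of the design density, and the GPR analysis of [7] lets the noise variance vanish.

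Instrumental variables are the classical remedy. They give the rate $N^{-1/2}$ in parametric nonlinear models with an additive first stage [8], [9], while the usual nonparametric theory assumes that the instrument is complete [10]. Past inputs have long served as instruments for linear plants [11]. The closest control result is [12], which uses bias correction and instruments for consistent model reference control of linear plants. The duration of informative experiments on linear plants is studied in [13].

These results do not tell us whether short experiments on a nonlinear plant lose information, or whether state noise can be made as harmless as output noise. In this paper, we show that both answers depend on the controllability index $\kappa$. For the Brunovsky plants and random initial states of Section II, experiments of length at most $\kappa$ are needed in number $\epsilon^{-4+o(1)}$, however they are designed and processed. One more step reduces the number to $\epsilon^{-2+o(1)}$.

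For one-step experiments the problem is a static errors-in-variables regression, so our subject is the dependence on the length. The main tool is Lemma 3. It shows that past inputs, combined with polynomials of low degree in the state, detect every polynomial model error, even when the inputs are not a complete instrument.

Section II describes the problem and proves the lower bound. Section III constructs a controller with matching exponents. Section IV applies the results to the pendulum of [1], and Section V concludes.

*Notation:* Stacked vectors are written $[a;b]$. For a multi-index $\alpha$, we use $|\alpha|$, $\alpha!$, and $x^\alpha$ in the usual sense. The Taylor coefficients of $h$ at the origin are $h_\alpha$, and $\|p\|_1:=\sum_\alpha|p_\alpha|$ for a polynomial $p$. Degree means total degree. The Legendre polynomial $P_k$ is orthogonal on $[-1,1]$ to all polynomials of lower degree. It satisfies $|P_k|\le1$ there, $\|P_k\|_1\le3^k$, and $|P_k(0)|\ge1/(k+1)$ for even $k$. The letter $C$ denotes a large constant that may change from line to line. It depends only on the fixed problem data, and never on $k$, $N$, $\epsilon$, or the plant within its class.

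## II. System Description and Lower Bound for Short Experiments

Let $x=[x^1;\cdots;x^m]\in\mathbb R^n$ with $x^i\in\mathbb R^{n_i}$, and consider

$$
\begin{aligned}
x^i_l(t+1)&=x^i_{l+1}(t),\qquad 1\le l<n_i,\\
x^i_{n_i}(t+1)&=a_i(x(t))+b_i(x(t))\,u_i(t),
\end{aligned}\tag{1}
$$

for $i=1,\dots,m$. We order the chains so that the controllability index is $\kappa:=\max_i n_i=n_1$. For $m=1$, this is the system of [1, Example 1], and $\kappa=n$. The inverse model is

$$
c_i([x;x^+])=\frac{(x^+)^i_{n_i}-a_i(x)}{b_i(x)}.\tag{2}
$$

The reference model $x_R(t+1)=f_R(x_R(t),t)$ is known and has the same shift equations as (1). It is contractive in the following sense.

**Assumption 1.** There is a compact set $\mathcal X_R\ni0$ with $f_R(\mathcal X_R,t)\subset\mathcal X_R$ for all $t$. On the closed unit neighborhood $\mathcal X$ of $\mathcal X_R$, every map $f_R(\cdot,t)$ has Lipschitz constant $\lambda<1$ in a fixed norm $\|x\|_\Theta=(x^T\Theta x)^{1/2}$.

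In [1], regularity is imposed on $c$ itself. Since (2) is affine in $x^+$, we impose it on $a_i$ and $b_i$.

**Assumption 2.** For a known $K\ge2$, every $h\in\{a_1,b_1,\dots,a_m,b_m\}$ is a real entire function with

$$
|h_\alpha|\le K^{1+|\alpha|}/\sqrt{\alpha!}\qquad\text{for all }\alpha,\tag{3}
$$

and $1/K\le b_i\le K$ on $\mathbb R^n$.

We denote this class of plants by $\mathcal P_K$. Stability of the plant is not required.

**Example 1.** Let $\mathcal H$ be the reproducing kernel Hilbert space of the SE kernel $\exp(-\|x-x'\|^2/2\ell^2)$. Differentiating the reproducing formula gives

$$
|g_\alpha|\le\|g\|_{\mathcal H}(\sqrt2/\ell)^{|\alpha|}/\sqrt{\alpha!}.
$$

Fix linear functions $a_i^0$ and a radius $\Lambda>0$. Let $\mathcal L$ consist of the plants with $b_i\equiv1$, with $a_i=a_i^0$ for $i\ge2$, and with

$$
a_1=a_1^0+g,\qquad\|g\|_{\mathcal H}\le\Lambda.
$$

Then $\mathcal L\subset\mathcal P_K$ for sufficiently large $K$. $\square$

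An *experiment of length $T$* starts from a fresh, unobserved state $x(0)$ that is uniform on $[-1,1]^n$. It returns

$$
y(t)=x(t)+w(t),\qquad t=0,\dots,T,
$$

where the $w(t)$ are independent $\mathcal N(0,\sigma^2I_n)$ vectors and $\sigma>0$ is known. The input $u(t)\in[-1,1]^m$ may depend on a random seed and on all measurements so far, including $y(t)$.

A *design* performs $N$ experiments and returns a feedback law $u=\pi(x,t)$. As in the guarantees of [1], this law operates on the exact state. Its values are not restricted to the unit cube. It *succeeds* if

$$
\|x(t)-x_R(t)\|<\epsilon\qquad\text{for all }t\ge0\text{ and all }x(0)=x_R(0)\in\mathcal X_R.\tag{4}
$$

Let $N^*(\epsilon,T;\mathcal P)$ be the least $N$ for which some design succeeds with probability at least $3/4$ on every plant in $\mathcal P$.

**Theorem 1.** *Under Assumption 1, fix $T\ge1$ and any class $\mathcal L$ from Example 1. For all sufficiently small $\epsilon$, we have $N^*(\epsilon,T;\mathcal L)\ge\epsilon^{-2}/C$. If $T\le\kappa$, then*

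$$
N^*(\epsilon,T;\mathcal L)\ge\epsilon^{-4}\exp\!\left(-\frac{C\log(1/\epsilon)}{\log\log(1/\epsilon)}\right).\tag{5}
$$

The proof hides a perturbation in the first state coordinate, which no input reaches in time. The use of moment matching to make Gaussian mixtures close is standard; see, e.g., [14].

*Proof.* Put $G(x):=\exp(-x^Tx/2\ell^2)$. The functions $x^\alpha G(x)/(\ell^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ [15]. Hence the plant with $g(x)=\theta P_k(x^1_1)G(x)$ belongs to $\mathcal L$ whenever

$$
|\theta|\le\delta_k:=\frac{\Lambda}{(3\max\{1,\ell\})^k\sqrt{k!}}.
$$

Suppose that $T\le\kappa$, and write $s=x(0)$. For $t<T$, the shift equations give $x^1_1(t)=s_{t+1}$, regardless of $\theta$ and the inputs. The perturbation acting at time $t$ is therefore $\theta P_k(s_{t+1})G(x(t))$.

Let $\mathbf x_\theta(s,u):=[x(0);\cdots;x(T)]$ for a fixed input sequence $u$. Since $|P_k(s_{t+1})|\le1$, this vector and its first two $\theta$-derivatives are bounded by $C$ for $|\theta|\le1$, uniformly in $k$, $s$, and $u$. Moreover, $\mathbf x_0$ is affine in $s$, and

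$$
\partial_\theta\mathbf x_\theta\big|_{\theta=0}=\sum_{t<T}P_k(s_{t+1})\,G(x_0(t))\,e_t.
$$

Here $x_0(t)$ is the unperturbed state, and the constant vectors $e_t$ are stacked impulse responses of the linear plant.

Condition on the seed and on all earlier experiments. The input is then a deterministic causal function $u(\mathbf y)$ of the stacked measurements $\mathbf y$. If $\varphi$ is the density of the stacked noise, the density of $\mathbf y$ is

$$
q_\theta(\mathbf y)=\mathbb E_s\,\varphi\big(\mathbf y-\mathbf x_\theta(s,u(\mathbf y))\big).
$$

From $\varphi(\mathbf y-\mathbf x)=\varphi(\mathbf y)\exp\big((\mathbf y^T\mathbf x-\mathbf x^T\mathbf x/2)/\sigma^2\big)$, we obtain

$$
q_\theta\ge\varphi\,e^{-C(1+\|\mathbf y\|)},\qquad
|\partial_\theta q_\theta|+|\partial^2_\theta q_\theta|\le\varphi\,e^{C(1+\|\mathbf y\|)}.\tag{6}
$$

The first derivative is much smaller at $\theta=0$. For fixed $\mathbf y$, it equals $\sum_{t<T}\mathbb E_s[P_k(s_{t+1})F_t(s)]$, where

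$$
F_t(s):=\sigma^{-2}G(x_0(t))\,e_t^T(\mathbf y-\mathbf x_0)\,\varphi(\mathbf y-\mathbf x_0).
$$

Fix the coordinates of $s$ other than $s_{t+1}$. Then $F_t$ is entire in $s_{t+1}$. On the complex disc $|s_{t+1}|\le r$ with $r\ge2$, we have $\|\mathbf x_0\|\le Cr$, and so $|F_t|\le\varphi(\mathbf y)e^{Cr(r+\|\mathbf y\|)}$. The Taylor terms of $F_t$ of degree below $k$ are orthogonal to $P_k$. Cauchy's estimate for the remaining terms gives

$$
\big|\partial_\theta q_\theta|_{\theta=0}\big|\le2T\,r^{-k}\,\varphi\,e^{Cr(r+\|\mathbf y\|)}.\tag{7}
$$

Taylor's formula in $\theta$, with (6) and (7), bounds the Kullback–Leibler divergence:

$$
\mathrm{KL}(q_\theta\|q_0)\le\int\frac{(q_\theta-q_0)^2}{q_0}\le\theta^2r^{-2k}e^{Cr^2}+C\theta^4.
$$

For large $k$, take $r=\sqrt k$ and $\theta=\delta_k$. Since $k^{-k}\le C^k\delta_k^2$, the right side is at most $C^k\delta_k^4$. This holds for every history. By the chain rule, the divergence for all $N$ experiments is at most $NC^k\delta_k^4$.

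Now let $k$ be the largest even integer with $\delta_k/(k+1)\ge2\epsilon$. Then $\delta_k\le Ck^2\epsilon$ and $k\le C\log(1/\epsilon)/\log\log(1/\epsilon)$. Starting from $x(0)=0$ with the same input, the plants $\theta=0$ and $\theta=\delta_k$ reach states at distance $\delta_k|P_k(0)|\ge2\epsilon$. Thus no feedback law satisfies (4) for both.

If a design succeeds with probability $3/4$ on each plant, the two laws of the data are at total variation distance at least $1/2$. Pinsker's inequality then gives $NC^k\delta_k^4\ge1/2$, which proves (5).

For arbitrary $T$, take $k=0$ and $\theta=2\epsilon$. Since $P_0=1$, the bounds (6) hold without restriction on $T$. They give a divergence of at most $C\epsilon^2$ per experiment, and the same testing argument applies. $\blacksquare$

In particular, no choice of kernel, hyperparameters, or noise correction for the controller of [1] can improve on (5) in this setting.

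## III. Model Reference Control by Corrected Moments

This section constructs a design that attains both exponents of Theorem 1. It regresses on a single transition of each experiment, from time $\tau$ to time $\tau+1$. We take $\tau=0$ when $T\le\kappa$, and $\tau=\kappa$ otherwise.

In each experiment, draw $v$ uniformly from $[-1,1]^n$, and draw an independent uniform sign $\zeta=\pm1$. If $\tau=\kappa$, use the entries of $v$ as the $n$ inputs

$$
u_i(t),\qquad\kappa-n_i\le t<\kappa,\quad i=1,\dots,m,
$$

and set the earlier inputs to zero. If $\tau=0$, the vector $v$ is not applied. In both cases, set $u_i(\tau)=\zeta$ for all $i$.

Write $X:=x(\tau)$. To estimate $h=a_i$, use the response $Y:=y^i_{n_i}(\tau+1)$. To estimate $h=b_i$, use $Y:=\zeta\,y^i_{n_i}(\tau+1)$. Given $x(0)$, $v$, $w(\tau)$, and the earlier experiments, $Y$ has mean $h(X)$ and second moment at most $C$.

We correct for the noise in $y(\tau)$ with Hermite polynomials, following [16]. Let $H_\alpha(y):=\mathbb E(y+\mathrm iw')^\alpha$, where $w'\sim\mathcal N(0,\sigma^2I_n)$. Each coordinate of $w+\mathrm iw'$ is rotation invariant in $\mathbb C$ and has $2j$-th absolute moment $(2\sigma^2)^jj!$. Thus, for $x$ in a fixed bounded set,

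$$
\mathbb E H_\alpha(x+w)=x^\alpha,\qquad\mathbb E H_\alpha(x+w)^2\le C^{|\alpha|}\alpha!.\tag{8}
$$

Let $k$ be the least positive integer with $k^k\ge N$. Then

$$
N\le k^k\le ekN,\qquad C^k=N^{o(1)}\quad\text{for every fixed }C.\tag{9}
$$

Let $\mathcal Q_k$ be the set of real polynomials of degree at most $k$ whose coefficients satisfy (3). For $p\in\mathcal Q_k$, let $\widehat M_{\alpha\beta}(p)$ be the average over the $N$ experiments of

$$
v^\beta\Big(Y H_\alpha(y(\tau))-\sum_\gamma p_\gamma H_{\alpha+\gamma}(y(\tau))\Big).
$$

The estimate of $h$ is

$$
\hat h\in\arg\min_{p\in\mathcal Q_k}\ \max_{|\alpha|\le k,\ |\beta|\le k^2}k^{-|\alpha|/2}\big|\widehat M_{\alpha\beta}(p)\big|.\tag{10}
$$

For fixed $n$, this is a linear program of size polynomial in $\log N$. Substituting the $2m$ estimates into (2) gives $\hat c$, and the controller is

$$
u(t)=\hat c\big([x(t);f_R(x(t),t)]\big).\tag{11}
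$$

For $\tau=\kappa$, we allow more general data than in Section II. Each initial state may be any point of $[-K,K]^n$, chosen with knowledge of the past but before $v$, $\zeta$, $w(\tau)$, and $w(\tau+1)$ are drawn. In this case, let $\nu$ be the empirical distribution of the $N$ initial states. For $\tau=0$, let $\nu$ be the uniform distribution on $[-1,1]^n$. We write $\mathbb E_\nu$ for integration over $x(0)\sim\nu$ and an independent uniform $v$.

Let $h^{[k]}$ be the Taylor polynomial of $h$ of degree $k$. The first lemma bounds the moments of the estimation error.

**Lemma 1.** *Under Assumption 2, with probability at least $1-e^{-k}$, each of the $2m$ polynomials $\Delta=h^{[k]}-\hat h$ satisfies*

$$
|\Delta_\alpha|\le C^kk^{-|\alpha|/2},\qquad
\big|\mathbb E_\nu[\Delta(X)X^\alpha v^\beta]\big|\le C^kk^{|\alpha|/2}N^{-1/2}\tag{12}
$$

*for all $|\alpha|\le k$ and $|\beta|\le k^2$.*

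*Proof.* Since $k^j/j!\le e^k$, we have $\alpha!\ge k^{|\alpha|}e^{-nk}$. Hence every $p\in\mathcal Q_k$ satisfies $|p_\alpha|\le C^kk^{-|\alpha|/2}$, which gives the first bound. Summing (3) over $|\alpha|>k$ also gives, on any fixed bounded set,

$$
|h-h^{[k]}|\le C^kk^{-k/2}\le C^kN^{-1/2}.\tag{13}
$$

The state $X$ is uniformly bounded. Consider the averages of $v^\beta YH_\alpha(y(\tau))$ and $v^\beta H_\alpha(y(\tau))$ for $|\alpha|\le2k$ and $|\beta|\le k^2$. By (8), they differ from $\mathbb E_\nu[v^\beta h(X)X^\alpha]$ and $\mathbb E_\nu[v^\beta X^\alpha]$ by averages of martingale differences. For $\tau=\kappa$, this is seen by conditioning each experiment on the past and on its initial state.

By (8) again, each deviation has root mean square at most $C^kk^{|\alpha|/2}N^{-1/2}$. The number of averages is polynomial in $k$. After enlarging $C$, Chebyshev's inequality and a union bound show that all deviations obey this bound with probability at least $1-e^{-k}$.

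Put $M_{\alpha\beta}(p):=\mathbb E_\nu[(h-p)(X)X^\alpha v^\beta]$. On the above event, for every $p\in\mathcal Q_k$,

$$
|\widehat M_{\alpha\beta}(p)-M_{\alpha\beta}(p)|
\le C^kk^{|\alpha|/2}N^{-1/2}\Big(1+\sum_\gamma|p_\gamma|k^{|\gamma|/2}\Big),
$$

and the last factor is at most $C^k$. By (13), $|M_{\alpha\beta}(h^{[k]})|\le C^kN^{-1/2}$. The objective in (10) is therefore at most $C^kN^{-1/2}$ at $h^{[k]}$, and hence at $\hat h$. The second bound in (12) follows, because its left side is $|M_{\alpha\beta}(\hat h)-M_{\alpha\beta}(h^{[k]})|$. $\blacksquare$

We also need two standard facts about polynomials.

**Lemma 2.** *Let $Q$ be a real polynomial on $\mathbb R^n$ of degree at most $d$, where $d\ge1$.*

*(a) If $v$ is uniform on $[-1,1]^n$, then $\|Q\|_1\le C_0^d\max_{|\beta|\le d}|\mathbb E[Q(v)v^\beta]|$, where $C_0:=36\cdot2^n$.*

*(b) Let $D\ge1$. If $Z\in[-D,D]^n$ has a density bounded by $D$, then $\mathbb EQ(Z)^2\ge C^{-d}\|Q\|_1^2$, where $C$ depends only on $n$ and $D$.*

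*Proof.* Expand $Q=\sum_{|\gamma|\le d}\mathbb E[QL_\gamma]L_\gamma$ in the orthonormal tensor Legendre polynomials. There are at most $2^{nd}$ terms, and $\|L_\gamma\|_1\le6^d$. This proves (a).

For (b), we use the inequality of Brudnyi and Ganzburg [17]. For a convex body $V\subset\mathbb R^n$ and a measurable $E\subset V$ of positive volume, it states that

$$
\sup_V|Q|\le\big(4n\operatorname{vol}V/\operatorname{vol}E\big)^d\sup_E|Q|.
$$

Take $V=[-D,D]^n$ and $E=\{z\in V:Q(z)^2\le2\,\mathbb EQ(Z)^2\}$. Markov's inequality gives $\operatorname{vol}E\ge1/(2D)$, and (a) gives $\|Q\|_1\le C_0^d\sup_V|Q|$. $\blacksquare$

In (12), powers of the state are expensive, whereas powers of the input cost nothing. One would therefore like to use $\alpha=0$ only. The next example shows the obstacle.

**Example 2.** For $x^+=x+u$ with $x(0)$ uniform on $[-1,1]$, we have $X=x(1)=x(0)+v$. Then $\mathbb E[\sin(\pi X)\mid v]=0$ for every $v$. No function of the input detects the error $\sin(\pi x)$, so the instrument is not complete. One power of the state does detect it, since $\mathbb E[X\sin(\pi X)\mid v]=\cos(\pi v)/\pi$. $\square$

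In general, state weights whose degree is an arbitrarily small fraction of $k$ are enough.

**Lemma 3.** *Let $\tau=\kappa$ and $0<\eta<1$. There is a constant $C_\eta$, depending only on $n$, $K$, and $\eta$, with the following property. For every integer $k\ge C_\eta$, every plant in $\mathcal P_K$, every probability measure $\nu$ on $[-K,K]^n$, and every real polynomial $\Delta$ of degree at most $k$,*

$$
\|\Delta\|_1\le C_\eta^k\max_{|\alpha|\le\eta k,\ |\beta|\le k^2}\big|\mathbb E_\nu[\Delta(X)X^\alpha v^\beta]\big|.\tag{14}
$$

The proof first considers large inputs, which are never applied to the plant. They move the state to a region where $\Delta$ is close to a positive monomial times a polynomial of low degree. The region is selected by a maximal-term argument of Wiman–Valiron type [18]. Analytic continuation then returns the information to the unit cube.

*Proof.* Normalize $\|\Delta\|_1=1$. Let $L\ge1$ be a parameter, to be fixed in Step 3. In this proof, $C$ depends only on $n$ and $K$, and in particular not on $L$.

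*Step 1: Large inputs.* Each entry of $X=x(\kappa)$ entered the end of its chain through one of the inputs in $v$. Relabel the entries of $X$ and $v$ in the order in which this happened, breaking ties arbitrarily. Then

$$
X_j=A_j+B_jv_j,\qquad j=1,\dots,n.
$$

Here $A_j=a_i(x(t))$ and $B_j=b_i(x(t))$ for the pair $(i,t)$ with $v_j=u_i(t)$. These two quantities depend only on $x(0),v_1,\dots,v_{j-1}$.

The vector $X$ is entire in $v$. By (3), for each $\rho\ge1$ there is $\Gamma(\rho)\ge\rho$, uniform over plants and initial states, that bounds all $|A_j|$ and $|X_j|$ on the complex polydisc $\|v\|_\infty\le\rho$. Define

$$
\bar r_0:=1,\qquad\bar r_j:=2K\,\Gamma(2e^L\bar r_{j-1}),\qquad\bar r:=(\bar r_1,\dots,\bar r_n).
$$

Take any $r$ with $r_j\in[\bar r_j,e^L\bar r_j]$. Let $\mathbb E^r$ denote integration over $x(0)\sim\nu$ and an independent $v$ that is uniform on $\prod_j[r_j,2r_j]$. On this box $|A_j|\le r_j/(2K)$, so

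$$
Z_j:=X_j/r_j\in[1/(3K),\,3K].
$$

For fixed $x(0)$, the map $(v_j/r_j)_j\mapsto Z$ is triangular and injective, with Jacobian $\prod_jB_j\ge K^{-n}$. Hence the density of $Z$ under $\mathbb E^r$ is at most $K^n$.

*Step 2: Choice of the scale.* Let $\alpha^*$ maximize $|\Delta_\alpha|\,\bar r^\alpha\exp(L\|\alpha\|_2^2/2k)$, and set

$$
r_j:=\bar r_j\exp(L\alpha^*_j/k),\qquad S:=|\Delta_{\alpha^*}|\,r^{\alpha^*}.
$$

This $r$ is admissible in Step 1. Completing the square in the inequality that defines $\alpha^*$ gives

$$
|\Delta_\alpha|\,r^\alpha\le S\exp\big(-L\|\alpha-\alpha^*\|_2^2/2k\big).\tag{15}
$$

Since every $r_j\ge1$, we also have $S\ge\max_\alpha|\Delta_\alpha|\ge(k+1)^{-n}$.

*Step 3: A weight of low degree.* Put $q:=\lfloor\eta k/2n\rfloor$ and $\mu_j:=\max\{\alpha^*_j-q,0\}$. Separating the terms with $\|\alpha-\alpha^*\|_\infty\le q$ from the others, write

$$
\Delta(X)/S=Z^\mu Q(Z)+W(Z).
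$$

The polynomial $Q$ has degree at most $2nq\le\eta k$. By (15), its coefficients have modulus at most one, and one of them has modulus exactly one. The coefficients of $W$ have modulus at most $\exp(-L\eta^2k/8n^2)$.

On the support of $Z$, we have $Z^\mu\ge(3K)^{-k}$. Lemma 2(b) therefore gives

$$
\frac1S\,\mathbb E^r[\Delta(X)Q(Z)]
=\mathbb E^r[Z^\mu Q^2]+\mathbb E^r[WQ]
\ge C^{-k}-C^ke^{-L\eta^2k/8n^2}.
$$

Fix $L=L(n,K,\eta)$ so large that the right side is at least $C^{-k}/2$ for all $k\ge1$.

As a polynomial in $X$, the weight $Q(Z)$ has at most $(k+1)^n$ coefficients, each of modulus at most one. Consequently, there are a multi-index $\alpha$ with $|\alpha|\le\eta k$ and a point $v^*$ with $\|v^*\|_\infty\le\rho_0:=2e^L\bar r_n$ such that

$$
F(v):=\int\Delta(X)X^\alpha\,d\nu(x(0))\quad\text{satisfies}\quad|F(v^*)|\ge C_1^{-k},\tag{16}
$$

where $C_1=C_1(n,K)$.

*Step 4: Return to the unit cube.* Put $\rho:=2C_0\rho_0$ and $\Gamma:=\Gamma(\rho)$. The function $F$ is entire and is bounded by $\Gamma^{2k}$ on the polydisc of radius $\rho$. Let $F^{[d]}$ be its Taylor polynomial of degree $d$. Cauchy's estimate on complex lines through the origin gives

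$$
|F(v)-F^{[d]}(v)|\le\Gamma^{2k}(\|v\|_\infty/\rho)^d\qquad\text{for }\|v\|_\infty\le\rho/2.
$$

Let $M:=\max_{|\beta|\le d}|\mathbb E[F(v)v^\beta]|$, with $v$ uniform on $[-1,1]^n$. Lemma 2(a) yields $\|F^{[d]}\|_1\le C_0^d(M+\Gamma^{2k}\rho^{-d})$. Hence

$$
|F(v^*)|\le\rho_0^d\|F^{[d]}\|_1+\Gamma^{2k}(\rho_0/\rho)^d
\le(C_0\rho_0)^dM+2\,\Gamma^{2k}2^{-d}.
$$

Choose an integer $J$ with $\Gamma^22^{-J}\le1/(4C_1)$, and take $d=Jk$. The last term is then at most $C_1^{-k}/2$, so (16) implies

$$
M\ge\tfrac12\big(C_1(C_0\rho_0)^J\big)^{-k}.
$$

For $k\ge J$ we have $d\le k^2$, so $M$ is at most the maximum in (14). $\blacksquare$

The three lemmas give the tracking guarantee.

**Theorem 2.** *Under Assumptions 1 and 2, for all sufficiently large $N$ and with probability at least $1-e^{-k}$, the controller (11) satisfies (4) with*

*(a) $\epsilon=N^{-1/4+o(1)}$, if $\tau=0$ and the initial states are independent and uniform on $[-1,1]^n$;*

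*(b) $\epsilon=N^{-1/2+o(1)}$, if $\tau=\kappa$ and the initial states are arbitrary points of $[-K,K]^n$ that may depend on the past.*

*The $o(1)$ terms are uniform over $\mathcal P_K$ and, in (b), over the rule that selects the initial states.*

*Proof.* Work on the event of Lemma 1. In case (a), the two bounds in (12) give

$$
\mathbb E_\nu\Delta(X)^2=\sum_\alpha\Delta_\alpha\,\mathbb E_\nu[\Delta(X)X^\alpha]\le C^kN^{-1/2}.
$$

By Lemma 2(b) and (9), $\|\Delta\|_1\le N^{-1/4+o(1)}$.

In case (b), Lemma 3 applies to the empirical measure $\nu$, because it holds for all measures. Together with (12) and (9), it gives

$$
\|\Delta\|_1\le(CC_\eta)^kk^{\eta k/2}N^{-1/2}=N^{-1/2+\eta/2+o(1)}.
$$

Neither the estimator nor the event depends on $\eta$. Since $\eta$ is arbitrary, $\|\Delta\|_1\le N^{-1/2+o(1)}$.

Let $\delta$ be the largest of the $2m$ errors $\sup_{\mathcal X}|h-\hat h|$. By (13), each is at most $C^k(N^{-1/2}+\|\Delta\|_1)$, so $\delta$ has the stated order in both cases.

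The rest is the contraction argument of [1, Theorem 1]. For large $N$, we have $\hat b_i\ge1/(2K)$ on $\mathcal X$, so the input (11) is uniformly bounded there. While $x(t)\in\mathcal X$, it follows that

$$
\|x(t+1)-x_R(t+1)\|_\Theta\le\lambda\|x(t)-x_R(t)\|_\Theta+C\delta.
$$

For small $\delta$, induction shows that $x(t)$ remains in $\mathcal X$ and that $\|x(t)-x_R(t)\|_\Theta\le C\delta/(1-\lambda)$ for all $t$. $\blacksquare$

Part (b) also covers data collected without resets. If the state stays in $[-K,K]^n$ under inputs from the unit cube, consecutive windows of length $\kappa+1$ in one trajectory can serve as the experiments. No stationarity or mixing is needed.

Theorems 1 and 2 together give the threshold.

**Theorem 3.** *Under Assumption 1, let $\mathcal P$ be any class with $\mathcal L\subset\mathcal P\subset\mathcal P_K$. For fixed $\sigma>0$ and $T\ge1$,*

$$
\lim_{\epsilon\to0}\frac{\log N^*(\epsilon,T;\mathcal P)}{\log(1/\epsilon)}=
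\begin{cases}
4,&T\le\kappa,\\
2,&T\ge\kappa+1.
\end{cases}
$$

## IV. Illustrative Example

The discretized pendulum of [1] has the form

$$
z_1^+=z_2,\qquad z_2^+=c_1\sin z_1+c_2z_1+c_3z_2+c_4u,
$$

with constants $c_j$ and $c_4>0$, so $\kappa=2$. Suppose that these constants are known, and that the second equation contains an additional unknown term $g(z)$ with $\|g\|_{\mathcal H}\le\Lambda$. The resulting class satisfies Assumption 2 for large $K$. For a bounded signal $\phi$, the reference model $f_R(z,t)=[z_2;\phi(t+2)]$ satisfies Assumption 1 on a square, with $\Theta=\operatorname{diag}(1,4)$ and $\lambda=1/2$.

Consider first one-step experiments with initial states uniform on $[-1,1]^2$. The proof of (5) uses linearity only to make $\mathbf x_0$ affine in the coordinate at which $P_k$ is evaluated, and to make the vectors $e_t$ constant. For $T=1$, both properties hold for the pendulum with $g=\theta P_k(z_2)G(z)$. Together with Theorem 2(a), this shows that $\epsilon^{-4+o(1)}$ one-step experiments are necessary and sufficient.

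With three-step experiments, Theorem 2(b) reduces the number to $\epsilon^{-2+o(1)}$. This exponent is optimal, because the last paragraph of the proof of Theorem 1 does not use linearity.

Two-step experiments still have exponent $4$ around the linearized pendulum, by Theorem 3. Our results do not determine the two-step exponent around the nonlinear pendulum.

## V. Conclusion

For the Brunovsky plants considered here, the minimax exponent of model reference tracking from noisy state data drops from $4$ to $2$ exactly when the experiment length exceeds the controllability index. Thus the parametric exponent familiar from output noise is unattainable with shorter experiments from random initial states, and is attained with one more step.

The result is asymptotic at a fixed noise level, and the $o(1)$ terms may decay very slowly. The lower bound uses the requirement, taken from [1], that tracking be accurate from the first step. Plants with a full, unknown input gain matrix are not covered, since Lemma 3 relies on the triangular dependence of the state on past inputs.
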